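# Limiting Robustness Parameters with f-Divergence: When Finitely Many Integrals Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust test between two divergence balls is useful only as long as the balls are disjoint. For the squared Hellinger distance, the radii at which the balls first meet are known to depend on a single integral of the nominal densities. It is determined how far this reduction extends, for positive nominal densities and f-divergences whose generator is finite on $(0,\infty)$ and not affine near one. A fixed finite list of integrals determines all limiting radii on all finite alphabets if and only if the generator is piecewise linear with finitely many pieces, or the divergence is a multiple of the $\alpha$-divergence with $\alpha\in\{1/2,2/3,3/4,\ldots\}$. One integral suffices only for multiples of total variation and of the squared Hellinger distance. For $\alpha<1$ with $1/(1-\alpha)$ not an integer, the number of integrals needed for accuracy $\eta$ is shown to be asymptotic to $(1-\alpha)\pi^{-2}\log^2(1/\eta)$. Continuous nonlinear summaries do not improve this asymptotic.

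## I. Introduction

A detector is usually designed for two nominal distributions that describe the data only approximately. Minimax robust testing replaces them by balls of radii $\epsilon_0$ and $\epsilon_1$ and minimizes the worst case error probability. Once the balls share a distribution, no test is better than guessing. The designer must therefore know which radii are admissible.

Huber [2] required his radii to be sufficiently small. Levy [3] gave a limit for the relative entropy and symmetric nominals. Gül and Zoubir derived the limits for the squared Hellinger distance [4], for the relative entropy and contamination models [5], and for the $\alpha$-divergence [1, Sec. III-C]. In [1], the limiting radii solve three coupled integral equations. At $\alpha=1/2$ these become algebraic equations in which the nominals appear only through $a=\int\sqrt{f_0f_1}\,d\mu$. For equal radii the result is

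$$\epsilon_{\max}=4-2\sqrt{2(1+a)}.\tag{1}$$

Later work treats general f-divergence balls [6] and asymptotic designs [7]. The underlying minimization also occurs, with reversed arguments, in Sibson's information radius [8], and directly in the Rényi umlaut information [9]. Particular f-divergences have been characterized by the triangle inequality [10] and by tensorization [11]. To my knowledge, it has not been determined which divergences admit a reduction such as (1).

This paper answers that question without smoothness assumptions. Apart from piecewise linear generators, a reduction to finitely many integrals exists only for $\alpha=1-1/m$, $m=2,3,\ldots$, and it takes exactly $m-1$ integrals. In particular, there is none for the relative entropy, for $\chi^2$, for their symmetrized versions, or for the value $\alpha=4$ simulated in [1]. For $\alpha<1$ with $1/(1-\alpha)$ not an integer, the cost of an approximate reduction is found, including its leading constant.

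Several tools are borrowed. The exceptional role of integer exponents parallels the Plotkin–Rudin equimeasurability theorem [12]. The central lemma adapts the trace argument for the converse of Abel's theorem [13], [14] to nonsmooth convex functions. The interpolation nodes are of Ganelius type [15], root-exponential decay for related kernels goes back to Widom [16], and the use of the Borsuk–Ulam theorem follows [17].

Section II defines the problem. Section III proves the classification, applies it to the minimax error probability, and gives the approximation bounds. Examples follow in Section IV and open questions in Section V.

## II. Problem Formulation

### A. Background

Let $f_0,f_1$ be positive densities with respect to a measure $\mu$, and let $l=f_1/f_0$. The uncertainty classes are

$$\mathcal G_i=\{g:D(g,f_i)\le\epsilon_i\},\qquad D(g,f)=\int\varphi(g/f)f\,d\mu,$$

where $\varphi(0):=\varphi(0+)$. The following holds throughout.

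**Assumption II.1.** *The generator $\varphi:(0,\infty)\to[0,\infty)$ is convex, satisfies $\varphi(1)=0$, and is not affine on any neighborhood of $1$.*

Nonnegativity is a normalization. The last condition says that $D(g,f)=0$ only for $g=f$.

Let $\mathcal R$ be the closure of the set of $(\epsilon_0,\epsilon_1)$ for which the classes intersect. On a finite alphabet this set is already closed. The lower boundary of $\mathcal R$ consists of the limiting robustness parameters. Since $\mathcal R$ is convex and closed upwards, it determines and is determined by

$$H(\lambda)=\inf_g\{D(g,f_0)+\lambda D(g,f_1)\},\qquad\lambda>0.$$

For example, $\epsilon_{\max}=\sup_\lambda H(\lambda)/(1+\lambda)$.

Let $\nu$ be the law of $l$ under $f_0$. By Jensen's inequality, $r=g/f_0$ may be taken to be a function of $l$, so

$$H(\lambda;\nu)=\inf\Big\{\int[\varphi(r)+\lambda l\varphi(r/l)]\,d\nu:\ r\ge0,\ \int r\,d\nu=1\Big\}.\tag{2}$$

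A *nominal law* will mean a finitely supported probability measure on $(0,\infty)$ with mean one. These are exactly the laws $\nu$ that arise on finite alphabets. They also arise from piecewise constant densities, so the lower bounds below apply to continuous observations as well.

### B. The α-divergence

The $\alpha$-divergence has the generator $\varphi_\alpha$ with $\varphi_\alpha''(s)=s^{\alpha-2}$. For $\alpha\ne1$, put

$$p=\frac1{1-\alpha},\qquad Z(\lambda)=\int\Big(\frac{1+\lambda l^{1/p}}{1+\lambda}\Big)^p d\nu.$$

Let $g_\lambda/f_0$ be the integrand divided by $Z(\lambda)$. For $\alpha\ne0,1$, substitution gives the known identity, cf. [8], [9],

$$\frac{D(g,f_0)+\lambda D(g,f_1)}{1+\lambda}=\frac{1-Z^{1/p}}{\alpha(1-\alpha)}+Z^{1/p}D(g,g_\lambda).$$

Hence $g_\lambda$ is the minimizer and

$$\frac{H(\lambda)}{1+\lambda}=\frac{1-Z(\lambda)^{1/p}}{\alpha(1-\alpha)}.\tag{3}$$

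For $\alpha=0$ the minimizer is again $g_\lambda$. For $\alpha=1$ it is proportional to $l^{\lambda/(1+\lambda)}f_0$, and $H=-(1+\lambda)\log\int l^{\lambda/(1+\lambda)}d\nu$.

**Proposition II.2.** *Let $f_0,f_1$ be any positive densities. If $\alpha=1-1/m$ for an integer $m\ge2$, then $\mathcal R$ determines and is determined by*

$$a_j=\int f_0^{1-j/m}f_1^{j/m}d\mu,\qquad j=1,\ldots,m-1.$$

*For every other real $\alpha$, $\mathcal R$ determines $\nu$, and hence the whole nominal receiver operating characteristic.*

*Proof.* In the first case, $(1+\lambda)^mZ=\sum_{j=0}^m\binom mja_j\lambda^j$ with $a_0=a_m=1$. For $\alpha=1$, $H$ gives the Mellin transform of $\nu$ on an interval, which determines $\nu$.

Otherwise, set

$$s=\frac{\lambda-1}{\lambda+1},\qquad x=\frac{l^{1/p}-1}{l^{1/p}+1},\qquad d\tilde\nu=\Big(\frac{1+l^{1/p}}2\Big)^pd\nu.$$

Then $Z=\sum_k\binom pks^k\int x^kd\tilde\nu$. If $\alpha\ne0$, no binomial coefficient vanishes, so all moments of $x$ are determined.

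If $\alpha=0$, then $H/(1+\lambda)$ is an affine function of $s$ minus $\int(1+sx)\log(1+sx)\,d\tilde\nu$. This determines the moments of order at least two, while those of orders zero and one equal $1$ and $0$. In both cases $\tilde\nu$ is finite and $|x|<1$, so the moments determine $\nu$. ∎

### C. Problem definition

The *rank* of $D$ is the smallest $d$ for which there are functions $h_1,\ldots,h_d:(0,\infty)\to\mathbb R$ such that, over all nominal laws, $\mathcal R$ is a function of

$$\int h_j(l)f_0\,d\mu=\int h_j\,d\nu,\qquad j=1,\ldots,d.\tag{4}$$

If there is no such $d$, the rank is infinite. No regularity is required of the $h_j$, or of the map from the integrals to $\mathcal R$. The problem is to find all divergences of finite rank.

## III. Limiting Robustness Parameters with f-Divergence

**Theorem III.1.** *Under Assumption II.1, $D$ has finite rank if and only if one of the following holds.*

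*(a) $\varphi$ is piecewise linear with finitely many pieces.*

*(b) $\varphi=c\varphi_\alpha$, where $c>0$ and $\alpha=1-1/m$ for an integer $m\ge2$.*

*In case (b) the rank is $m-1$. The rank is one exactly for the positive multiples of total variation and of the squared Hellinger distance.*

Necessity is proved in three stages. The first turns finite rank into a linear condition on the Lagrangian. The second handles a corner at $1$ and linear pieces. The third handles strictly convex generators. Sufficiency and the exact ranks are verified afterwards.

### A. Derivation of the classification

Suppose that (4) determines $\mathcal R$, and let

$$W=\operatorname{span}\{1,l,h_1,\ldots,h_d\}.$$

A *relation* is a finitely supported signed measure that annihilates $W$. Any $d+3$ points carry a nonzero relation, and a function annihilated by every relation belongs to $W$. Nominal laws that differ by a relation have the same $\mathcal R$.

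#### 1) Linearization step

With a multiplier $t$ for the constraint in (2), define

$$\psi(\lambda,t;l)=\inf_{r\ge0}\{\varphi(r)+\lambda l\varphi(r/l)-tr\}.\tag{5}$$

**Lemma III.2.** *Fix $(\lambda,t)$.*

*(i) If minimizers $r(l)$ in (5) satisfy $\int r\,d\nu=1$ for a nominal law $\nu$, then $\psi(\lambda,t;\cdot)$ agrees on the support of $\nu$ with an element of $W$.*

*(ii) If minimizers exist for all $l$, and $\int r\,d\nu_-<1<\int r\,d\nu_+$ for two nominal laws, then $\psi(\lambda,t;\cdot)\in W$.*

*Proof.* Every nominal law $\nu'$ satisfies $H(\lambda;\nu')\ge t+\int\psi\,d\nu'$, and in (i) equality holds at $\nu$. Let $\sigma$ be a relation carried by the support of $\nu$. For small $s$, the nominal laws $\nu\pm s\sigma$ have the same $H$ as $\nu$. Thus $\int\psi\,d\sigma=0$, which proves (i).

For (ii), mix a small multiple of any nominal law into both $\nu_\pm$. The strict inequalities persist, so a convex combination satisfies (i). Its support can contain any prescribed finite set. Hence every relation annihilates $\psi$. ∎

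#### 2) Corners and linear pieces

*A corner at $1$ forces (a).* Suppose that $\varphi'_-(1)<\varphi'_+(1)$. The region $\mathcal R$ determines

$$D(f_1,f_0)=\min\{\epsilon_0:(\epsilon_0,0)\in\mathcal R\}.$$

It therefore determines the values of $\lambda$ for which $r=l$ solves (2). This happens exactly when the intervals $\partial\varphi(l)+\lambda\partial\varphi(1)$, $l\in\operatorname{supp}\nu$, have a common point. In terms of the extreme atoms of $\nu$, the condition reads

$$\varphi'_-(l_{\max})-\varphi'_+(l_{\min})\le\lambda[\varphi'_+(1)-\varphi'_-(1)].\tag{6}$$

Unless $\nu$ is the point mass $\delta_1$, the left side is positive, and so it is determined by $\mathcal R$.

Assume that $\varphi'_-$ takes distinct values at $d+3$ points of $(1,\infty)$. Choose a nonzero relation $\sigma$ on these points, with positive weight at its largest atom. Let $\nu$ be a nominal law whose atoms are the other atoms of $\sigma$ and one point below $1$. For small $s>0$, the laws $\nu$ and $\nu+s\sigma$ have the same $\mathcal R$ but different left sides in (6), a contradiction. The same argument applies to $\varphi'_+$ on $(0,1)$. Thus (a) holds.

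*Differentiability at $1$ forces strict convexity.* Suppose that $\varphi$ is differentiable at $1$ and has a linear piece. Call $e$ *exposed* if some supporting line touches the graph only at $e$. Only countably many slopes belong to linear pieces, so every open interval on which $\varphi$ is not affine contains an exposed point.

By Assumption II.1, exposed points accumulate at $1$ from at least one side. If the opposite side has no linear piece, all its points are exposed. In either case there is a maximal interval $I$ of linearity on one side of $1$, with exposed points accumulating at $1$ from the other side. Let $b$ be the endpoint of $I$ nearest to $1$. Assume that $I\subset[1,\infty)$. The other case follows by reversing the inequalities between points and between masses below.

Choose exposed points $e_0<\cdots<e_{d+4}<1$ with $be_{d+4}/e_0\in I$. Let $\nu$ be a nominal law with atoms at all the points $l_j=e_j/b$. Fix $1\le i\le d+3$.

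Let $A\ge0$ be $\varphi$ minus a line of slope $u$ that exposes $e_i$. Let $B\ge0$ be $\varphi$ minus the line, of slope $w$, that agrees with it on $I$. For $t=u+\lambda w$, the function (5) differs by an affine function of $l$ from

$$\psi_i(l)=\min_r\{A(r)+\lambda lB(r/l)\}.$$

The minimizers lie between $e_i$ and the point $r_\infty(l)$ of $lI$ nearest to $e_i$. They tend to $e_i$ as $\lambda\to0$, and to $r_\infty(l)$ as $\lambda\to\infty$. Moreover, $r_\infty(l)\ge l$ and $r_\infty(l_0)=e_i>l_0$. Hence

$$e_i<1<\int r_\infty\,d\nu.$$

The values of $\int r\,d\nu$ over all choices of minimizers form a compact interval that is upper semicontinuous in $\lambda$. For some $\lambda$ it therefore contains $1$. With this $\lambda$, Lemma III.2(i) shows that $\psi_i$ agrees with an element of $W$ at all the $l_j$.

However, $\psi_i(l_j)=0$ exactly when $e_i/l_j\in I$, that is, when $j\le i$. These $d+3$ restrictions are linearly independent, which contradicts $\dim W\le d+2$.

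#### 3) Strictly convex generators

It remains to consider a strictly convex $\varphi$ with $\varphi'(1)=0$. On the open set

$$\varphi'(0+)<\frac t{1+\lambda}<\varphi'(\infty),$$

problem (5) has a unique minimizer $r(\lambda,t;l)>0$. It is jointly continuous and nondecreasing in $t$, and

$$\partial_t\psi=-r,\qquad\partial_\lambda\psi=l\varphi(r/l).\tag{7}$$

Also, $r(\lambda,t;1)-1$ has the sign of $t$. Let $\mathcal O$ be the open subset of pairs $(\lambda,t)$ that satisfy the hypothesis of Lemma III.2(ii). The next lemma is proved in Appendix A.

**Lemma III.3.** *For all but finitely many $l$, the following holds. Let $M$ be an open interval with $\{\lambda\}\times M\subset\mathcal O$, on which $r(t)=r(\lambda,t;l)$ is not constant. Then $r$ is strictly increasing on $M$, and the derivatives $\varphi'(r(t))$ and $\varphi'(r(t)/l)$ exist and are affine in $t$.*

*Some $r(\lambda,0;\cdot)$ is not affine.* Assume the contrary, so that

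$$r(\lambda,0;l)=1-\theta+\theta l$$

for all $\lambda$. The coefficient $\theta(\lambda)$ is continuous and tends to $0$ and $1$ as $\lambda\to0$ and $\lambda\to\infty$. Thus every $\tau>0$ equals $\theta/(1-\theta)$ for some $\lambda=\lambda_\tau$.

For $l<1$, write $l/r=1-x$, so that $1/r=1+\tau x$ and $0<x<1$. Let $U$ and $V$ be the right-continuous versions of the positive, strictly increasing functions

$$U(z)=-\varphi'\big(1/(1+z)\big),\qquad V(x)=\varphi'\big(1/(1-x)\big).$$

Stationarity in (5) gives $U(\tau x)=\lambda_\tau V(x)$ outside a countable set of $x$, and hence everywhere. Therefore $V(\tau x)=(\lambda_\tau/\lambda_1)V(x)$ for $\tau,x\in(0,1)$. The factor is multiplicative and strictly increasing in $\tau$, so it equals $\tau^\kappa$ for some $\kappa>0$. It follows that

$$\varphi'(s)=c(1-1/s)^\kappa,\qquad s>1.$$

Since $\int r\,d\nu=1$ for every nominal law, Lemma III.2(i) gives $\psi(\lambda,0;\cdot)\in W$ for all $\lambda$. By (7), $W$ contains $l\varphi(\theta+(1-\theta)/l)$ for every $\theta\in(0,1)$. On $0<l<1$, the second derivative of this function is

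$$c\kappa\,l^{-1}(1-l)^{\kappa-1}(1+\tau l)^{-\kappa-1}.$$

These functions are linearly independent for distinct $\tau$, by the Taylor expansion of the last factor and the Vandermonde determinant. This is a contradiction.

*The generator is locally a multiple of some $\varphi_\alpha$.* Fix $\lambda$ such that $r(\lambda,0;\cdot)$ is not affine. Then $\int r(\lambda,0;l)\,d\nu\ne1$ for some two-point nominal law. This law and $\delta_1$ show that $\{\lambda\}\times M\subset\mathcal O$ for an open interval $M$ with endpoint $0$.

Let $I_l$ be the interior of the interval $r(\lambda,M;l)$. The set $\{(s,l):s\in I_l\}$ is open, and $I_1\ne\emptyset$. Let $\mathcal L$ be the component of $\{l:I_l\ne\emptyset\}$ that contains $1$. By Lemma III.3, all but finitely many $l\in\mathcal L$ satisfy

$$\varphi'(s/l)=A(l)+B(l)\varphi'(s),\qquad s\in I_l,\tag{8}$$

for some $A(l)$ and $B(l)>0$.

Work in a small rectangle of pairs $(s,l)$. Averaging (8) over $l$ with a smooth nonnegative weight makes the left side smooth in $s$. Thus $\varphi'$ is smooth near $s$, and by (8) also near $s/l$. Differentiation gives $\varphi''(s/l)=lB(l)\varphi''(s)$. A zero of $\varphi''$ would then produce an interval of zeros, so $\varphi''>0$ there.

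Logarithmic differentiation shows that $s\varphi'''(s)/\varphi''(s)$ has the same value at $s$ and at $s/l$. It is therefore locally constant near both points. The set

$$S=\bigcup_{l\in\mathcal L}I_l\ \cup\ \bigcup_{l\in\mathcal L}I_l/l$$

is an interval, because both unions are intervals containing $I_1$. Consequently $\varphi''(s)=cs^{\alpha-2}$ on $S$ for some $c>0$ and real $\alpha$.

Let $\Phi$ be the primitive of $cs^{\alpha-2}$ on $(0,\infty)$ that equals $\varphi'$ on $S$. Stationarity gives

$$\Phi\big(r(\lambda,t;l)\big)+\lambda\Phi\big(r(\lambda,t;l)/l\big)=t,\qquad t\in M,\tag{9}$$

for all but finitely many $l\in\mathcal L$. By continuity, (9) holds on the closure of $\mathcal L$ in $(0,\infty)$. It forces $r$ to be injective in $t$, so $\mathcal L$ is closed as well as open. Hence $\mathcal L=(0,\infty)$, and $S$ contains every $r(\lambda,t;l)$ with $t\in M$.

By the definition of $\mathcal O$, these values lie on both sides of $1$. Thus $1\in S$ and $\varphi=c\varphi_\alpha$ on $S$.

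*The order is $1-1/m$, and the identity is global.* Let $\nu$ be supported sufficiently close to $1$. Then the minimizers of Section II-B have $r,r/l\in S$, whatever the weight in (2). They are local, hence global, minimizers for $\varphi$. On such laws, $\varphi$ and $c\varphi_\alpha$ have the same $\mathcal R$.

Every neighborhood of $1$ carries two distinct nominal laws that differ by a relation. Proposition II.2 therefore forces $\alpha=1-1/m$ with $m\ge2$.

For every $\lambda$ and for $l$ near $1$, it now follows that

$$r(\lambda,0;l)=\Big(\frac{1+\lambda l^{1/m}}{1+\lambda}\Big)^m.\tag{10}$$

This is not affine, so the preceding construction applies to every $\lambda$, with the same $c$ and $\alpha$. Letting $t\to0$ in (9) proves (10) for all $l>0$. Hence $S\supset((1+\lambda)^{-m},\infty)$. Letting $\lambda\to\infty$ gives (b).

#### 4) Sufficiency and exact ranks

In case (b), Proposition II.2 shows that the rank is at most $m-1$. Conversely, $\mathcal R$ determines each $a_j$, so every relation annihilates $l^{j/m}$. Thus $W$ contains $m+1$ independent powers, and $d\ge m-1$.

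In case (a), let $s_i$ be the corners of $\varphi$. Linear programming duality gives $H=\sup_t\{t+\int\psi\,d\nu\}$. For fixed $(\lambda,t)$, either $\psi\equiv-\infty$, or (5) is attained at one of the points $r=0$, $r=s_i$, $r=ls_j$.

Between consecutive ratios $s_i/s_j$, each candidate value is affine in $l$, so $\psi$ is concave there. It is also convex, being a partial minimum of a jointly convex function. Hence $\psi$ is a linear combination of $1$, $l$ and the functions $(l-s_i/s_j)_+$, and the rank is finite. If $1$ is the only corner, then $D$ is a multiple of total variation and has rank one.

Finally, let a generator of type (a) have rank one. Since $\mathcal R$ determines $\int\varphi\,d\nu$, one has $W=\operatorname{span}\{1,l,\varphi\}$. Take two nominal laws with two atoms each, one with its atoms close to $1$ and the other with its atoms beyond all corners. Mixing with $\delta_1$ makes their integrals of $\varphi$ equal. Their left sides in (6) must then agree, which excludes any corner other than $1$. Theorem III.1 is proved. ∎

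### B. The minimax error probability

The exceptional orders simplify the limiting radii, but not the performance of the test below those radii.

**Corollary III.4.** *Suppose that $\varphi$ is not of type (a). On finite alphabets and with equal priors, no finite list (4) determines the minimax error probability $P_E^*$ as a function of $(\epsilon_0,\epsilon_1)$.*

*Proof.* By the minimax theorem, $P_E^*=\frac12-\frac14\min\|g_0-g_1\|_1$, where $g_i\in\mathcal G_i$. It equals $1/2$ exactly on $\mathcal R$, so only case (b) needs attention.

The function $P_E^*(\cdot,0)$ determines $\min_g\{D(g,f_0)+\lambda\|g-f_1\|_1\}$. The proof of Lemma III.2 therefore applies to

$$\psi(l)=\min_r\{\varphi(r)+\lambda|r-l|-tr\}.$$

Given $0<l_l<1<l_u$, choose $t-\lambda=\varphi'(l_l)$ and $t+\lambda=\varphi'(l_u)$. The minimizer is $l$ clipped to $[l_l,l_u]$. Two-point laws with only one clipped atom give both signs of $\int r\,d\nu-1$, so $\psi\in W$. But $\psi''=\varphi''\mathbf 1_{(l_l,l_u)}$ away from the thresholds, and these functions span an infinite-dimensional space. ∎

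### C. Approximate limiting parameters

For $\alpha<1$, the quantity $H/(1+\lambda)$ is bounded over all nominal pairs, so it is natural to ask for a uniform absolute accuracy. The Hausdorff distance between two regions in the maximum norm is

$$\operatorname{dist}(\mathcal R,\mathcal R')=\sup_{\lambda>0}\frac{|H(\lambda)-H'(\lambda)|}{1+\lambda},$$

where primes refer to a second nominal law.

Let $N(\eta)$ be the least number of integrals (4) whose equality, for two nominal laws, guarantees a distance of at most $\eta$. Define $N_c(\eta)\le N(\eta)$ in the same way, but allow any real functionals of $\nu$ that are continuous in the masses on each fixed finite support.

**Theorem III.5.** *Fix $\alpha<1$ such that $p=1/(1-\alpha)$ is not an integer. For the $\alpha$-divergence, as $\eta\to0$, both $N(\eta)$ and $N_c(\eta)$ equal*

$$\frac{1-\alpha}{\pi^2}\log^2\frac1\eta+O\Big(\log\frac1\eta\,\log\log\frac1\eta\Big).$$

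Here and below, constants depend only on $\alpha$. For large $L$, let $n$ be the largest integer below $L^2/(p\pi^2)$, and define nodes $z_1<\cdots<z_n$ by

$$\int_{-\infty}^{z_i}\varrho(z)\,dz=i,\qquad\varrho(z)=\frac{(L-p|z|)_+}{\pi^2}.$$

Put $\gamma=1+1/L$. Appendix B shows that, for all real $z$ and all $i$,

$$\prod_j\Big|\tanh\frac{z-z_j}4\Big|\le CL^2e^{-L+p|z|},\tag{11}$$

$$\prod_{j\ne i}\coth^2\frac{z_i-z_j}{2\gamma}\le Ce^{L-p|z_i|}.\tag{12}$$

*Proof of Theorem III.5.* Use the variables $x=1/\lambda$ and $y=l^{1/p}$, and let $x_i=e^{z_i}$. Then

$$Z=\int\Big(\frac{x+y}{x+1}\Big)^pd\nu(y),\qquad\int d\nu=\int y^p\,d\nu=1.$$

Since $2^{-p}\le Z\le2$, (3) shows that the distance is comparable to $\sup_x|Z-Z'|$.

#### 1) Upper bound

Record $Z$ at each $x_i$, and the integrals of $y^j$ and $y^{p-j}$ for all integers $0\le j<p$. Suppose that these $n+O(1)$ integrals agree for $\nu$ and $\nu'$. Let

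$$E(x)=\int(x+y)^p\,d(\nu-\nu'),\qquad|\arg x|<\pi.$$

On this slit plane,

$$\Big|(1+w)^p-\sum_{0\le j<p}\binom pjw^j\Big|\le C|w|^p.$$

Taking $w=x/y$ and $w=y/x$ gives $|E(x)|\le C\min(1,|x|^p)$. Therefore

$$F(z)=E(e^z)(1+e^{-z/2})^{2p}$$

is holomorphic and bounded by $C$ on the strip $|\operatorname{Im}z|<\pi$, and it vanishes at every $z_j$.

Each map $z\mapsto\tanh((z-z_j)/4)$ takes the strip conformally onto the unit disc. Repeated use of the Schwarz lemma, followed by (11), gives for real $z$

$$|Z-Z'|\le e^{-p|z|}|F(z)|\le CL^2e^{-L}.$$

The choice $L=\log(1/\eta)+3\log\log(1/\eta)$ proves the upper bound.

#### 2) Lower bound

Define

$$P(X)=(X-2^p)\prod_{0\le j<p}(X-2^j)=\sum_kb_kX^k.$$

For $v\in\mathbb R^n$ with $\|v\|_\infty=1$, let

$$\sigma_v=\sum_{j=1}^n\frac{v_j}{(1+x_j)^p}\sum_kb_k\,\delta_{2^kx_j}.$$

Since $P(1)=P(2^p)=0$, this measure annihilates $1$ and $y^p$.

For $\operatorname{Re}\zeta<0$, Fourier inversion of the beta integral gives

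$$\Gamma(-\zeta)(x+y)^\zeta=\frac1{2\pi}\int_{\mathbb R}\Gamma\big(-\tfrac\zeta2-\mathrm i\xi\big)\Gamma\big(-\tfrac\zeta2+\mathrm i\xi\big)x^{\zeta/2+\mathrm i\xi}y^{\zeta/2-\mathrm i\xi}\,d\xi.$$

Integrate against $\sigma_v$ in both variables. This replaces each factor $\Gamma(-s)$ by $\Gamma(-s)P(2^s)$, which is holomorphic for $\operatorname{Re}s<\lceil p\rceil$ and decays exponentially in vertical strips. The resulting identity therefore continues analytically to $\zeta=p$. With

$$u_j=\frac{v_jx_j^{p/2}}{(1+x_j)^p},\qquad Q=\iint(x+y)^p\,d\sigma_v(x)\,d\sigma_v(y),$$

it reads

$$\Gamma(-p)Q=\frac1{2\pi}\int_{\mathbb R}\Big|\Gamma\big(-\tfrac p2-\mathrm i\xi\big)P(2^{p/2+\mathrm i\xi})\Big|^2\,\Big|\sum_ju_je^{\mathrm i\xi z_j}\Big|^2d\xi.$$

The number $\Gamma(-p)$ is finite because $p$ is not an integer. No zero of $P$ has modulus $2^{p/2}$. By Stirling's formula, the first squared factor is thus at least

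$$c(1+|\xi|)^{-p-1}e^{-\pi|\xi|}\ge c'L^{-p-1}\operatorname{sech}(\gamma\pi\xi).$$

Since $\int\operatorname{sech}(\gamma\pi\xi)e^{\mathrm i\xi z}d\xi=\gamma^{-1}\operatorname{sech}(z/(2\gamma))$, it follows that

$$|Q|\ge cL^{-p-1}u^{\mathsf T}Ku,\qquad K_{ij}=\operatorname{sech}\frac{z_i-z_j}{2\gamma}.$$

The matrix $K$ is positive definite. Cauchy's determinant formula gives $\det K=\prod_{i<j}\tanh^2((z_i-z_j)/(2\gamma))$, so $(K^{-1})_{ii}$ is the product in (12). Choose $i$ with $|v_i|=1$, so that $u_i^2\ge ce^{-p|z_i|}$. By the Cauchy–Schwarz inequality,

$$u^{\mathsf T}Ku\ge\frac{u_i^2}{(K^{-1})_{ii}}\ge ce^{-L}.$$

Let $\bar\sigma$ be obtained from $\sigma_v$ by replacing each $v_j$ by $1$ and each $b_k$ by $|b_k|$. Then $|\sigma_v|\le\bar\sigma$ and $J:=\int(1+y)^pd\bar\sigma\le Cn$. Consequently

$$\sup_x\Big|\int\Big(\frac{x+y}{x+1}\Big)^pd\sigma_v(y)\Big|\ge\frac{|Q|}J\ge\frac{cL^{-p-1}e^{-L}}n.\tag{13}$$

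The mass and the $p$-th moment of $\bar\sigma/(2J)$ are at most $1/2$. Adding one suitable atom makes both equal to one, and gives a nominal law $\nu_0$. The measures

$$\nu_v=\nu_0+\frac{\sigma_v}{4J}$$

are nominal laws with a common support. By the Borsuk–Ulam theorem, any $n-1$ continuous functionals agree on $\nu_v$ and $\nu_{-v}$ for some $v$. By (13), the two regions are at distance at least $cL^{-p-5}e^{-L}$.

For $L=\log(1/\eta)-(p+6)\log\log(1/\eta)$ and small $\eta$, this exceeds $\eta$. Hence $N_c(\eta)\ge n$. ∎

## IV. Examples

The first exceptional order after $1/2$ is $\alpha=2/3$. For distinct nominals, let

$$b_1=1-\int f_0^{2/3}f_1^{1/3}d\mu,\qquad b_2=1-\int f_0^{1/3}f_1^{2/3}d\mu.$$

With $\theta=\lambda/(1+\lambda)$, the function $Z$ is a cubic in $\theta$. Minimizing it gives the counterpart of (1):

$$\epsilon_{\max}=\frac92\Big(1-\big[1-3\theta(1-\theta)\big((1-\theta)b_1+\theta b_2\big)\big]^{1/3}\Big),\qquad\theta=\frac{b_1}{2b_1-b_2+\sqrt{b_1^2-b_1b_2+b_2^2}}.$$

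Next, consider the two nominal pairs

$$f_0=\tfrac1{10}(9,1),\quad f_1=\tfrac1{10}(1,9)\qquad\text{and}\qquad f_0=\tfrac1{90}(49,40,1),\quad f_1=\tfrac1{90}(1,40,49).$$

Both have $a=3/5$, so their regions $\mathcal R$ coincide at $\alpha=1/2$. At $\alpha=2$, symmetry and (3) give $\epsilon_{\max}=8/9$ and $32/61$, respectively. With both radii equal to $0.6$, a test better than guessing exists for the first pair but not for the second. By Theorem III.1, pairs with different regions at $\alpha=2$ remain after any finite list of integrals has been matched.

## V. Conclusion

Under Assumption II.1, the reduction of the limiting robustness parameters to finitely many integrals extends from the Hellinger case to the orders $\alpha=1-1/m$ and to generators with finitely many linear pieces, and no further. For $\alpha<1$ with non-integer $1/(1-\alpha)$, accuracy $\eta$ costs asymptotically $(1-\alpha)\pi^{-2}\log^2(1/\eta)$ integrals.

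These results concern the whole limiting curve. The corresponding classification for the single number $\epsilon_{\max}$ is not settled here. Neither is the approximation cost for $\alpha=0$ or $\alpha\ge1$.

## Appendix A: Proof of Lemma III.3

*Two relations.* Let $\mathbf h(l)=(1,l,h_1(l),\ldots,h_d(l))$. Choose a cofinite subset of $(0,\infty)$ on which these vectors span a space of minimal dimension. Removing finitely many further points does not change the span. Thus, for each $l_1$ in this subset, $\mathbf h(l_1)$ has two representations using disjoint sets of other points. Equivalently, there are relations $\sigma$ and $\tilde\sigma$ whose supports meet exactly in $l_1$. The lemma is proved for every such $l_1$.

*Polynomial traces.* Write $\sigma=\sum_i\sigma_i\delta_{l_i}$ with all $\sigma_i\ne0$, and let $r_i=r(\lambda,t;l_i)$. On $\mathcal O$, define the continuous functions

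$$T_k(\lambda,t)=\sum_i\sigma_i\int_1^{r_i}\varphi'(s/l_i)^k\,ds,\qquad k\ge0,$$

where $\varphi'$ is the right derivative. Lemma III.2(ii), (7) and $\sum_i\sigma_i=0$ give $T_0=0$.

For $s\ne r_i$, the inequality $s<r_i$ is equivalent to $\varphi'(s)+\lambda\varphi'(s/l_i)<t$. For fixed $s$, the indicator of the latter inequality is annihilated by $\partial_\lambda+\varphi'(s/l_i)\partial_t$ in the sense of distributions. Multiplying by $\varphi'(s/l_i)^k$, integrating over $s$ and summing gives

$$\partial_\lambda T_k+\partial_tT_{k+1}=0.$$

Hence $\partial_t^kT_k=(-\partial_\lambda)^kT_0=0$. By continuity, for the given $\lambda$, the function $T_k$ is a polynomial in $t$ on $M$. Its derivative $q_k$ has degree at most $k$.

*Absolute continuity.* Let $w_i(t)$ be the smallest number satisfying the optimality conditions

$$w_i\in\partial\varphi(r_i/l_i),\qquad t-\lambda w_i\in\partial\varphi(r_i).$$

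It is measurable in $t$. The $w_i(t)$ are distinct. Indeed, by strict convexity, $w_i=w_j$ implies both $r_i/l_i=r_j/l_j$ and $r_i=r_j$.

Each $r_i$ is continuous and nondecreasing, and $\varphi$ has only countably many corners. A change of variables therefore gives the identity of measures

$$\sum_i\sigma_iw_i^k\,dr_i=q_k\,dt\qquad\text{on }M.$$

The singular part of the left side vanishes for every $k$. Since the Vandermonde matrix of the $w_i$ is invertible, the singular part of each $dr_i$ vanishes. With $c_i=\sigma_i\,dr_i/dt$, for almost every $t$,

$$q_k(t)=\sum_ic_i(t)w_i(t)^k,\qquad k\ge0.\tag{14}$$

*Rationality.* Let $n(t)$ count the nonzero $c_i(t)$. By (14), the Hankel determinant $\det(q_{j+k}(t))$ of order $n(t)$ is the product of these $c_i$ and a squared Vandermonde determinant. It is therefore nonzero, while the determinants of larger order vanish. All these determinants are polynomials in $t$, so $n(t)$ is almost everywhere a constant $n$.

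The coefficients of

$$\Pi_t(z)=\prod_{c_i(t)\ne0}(z-w_i(t))=\sum_{j=0}^n\pi_j(t)z^j$$

satisfy $\pi_n=1$ and $\sum_j\pi_jq_{j+k}=0$ for $0\le k<n$. By Cramer's rule, they agree almost everywhere with rational functions. This defines $\Pi\in\mathbb R(t)[z]$. Construct $\tilde\Pi$ from $\tilde\sigma$ in the same way.

For almost every $t$, the greatest common divisor of $\Pi_t$ and $\tilde\Pi_t$ is $z-w_1(t)$ if $dr_1/dt\ne0$, and $1$ otherwise. The first case has positive measure, because $r_1$ is absolutely continuous and not constant. The greatest common divisor over $\mathbb R(t)$ specializes to that of $\Pi_t$ and $\tilde\Pi_t$ for all but finitely many $t$. It must therefore be $z-\omega(t)$ for a rational function $\omega$. In particular, $w_1=\omega$ and $dr_1/dt>0$ almost everywhere, so $r_1$ is strictly increasing.

*Linearity.* Write $\Pi/(z-\omega)=\sum_j\beta_j(t)z^j$. By (14),

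$$\sum_j\beta_jq_{j+k}=e\,\omega^k,\qquad k\ge0,$$

where $e=\sum_j\beta_jq_j=c_1\Pi_t'(w_1)$ is a nonzero rational function. On the left, the order of every finite complex pole is bounded independently of $k$, and the degree is at most $k+O(1)$. Letting $k\to\infty$ shows that $\omega$ has no finite pole and has degree at most one.

Thus the monotone functions $\varphi'(r_1/l_1)$ and $\varphi'(r_1)$ agree almost everywhere with the affine functions $\omega$ and $t-\lambda\omega$. They have no jumps and agree with them throughout $M$. ∎

## Appendix B: Estimates for the Nodes

The function $k(z)=\log|\coth z|$ decreases in $|z|$, has integral $\pi^2/4$, and has a finite first absolute moment. Put $k_1(z)=k(z/4)$ and $k_2(z)=2k(z/(2\gamma))$. Their integrals are $\pi^2$ and $\gamma\pi^2$. Since $\varrho$ has Lipschitz constant $p/\pi^2$ and $\pi^2\varrho\le L$,

$$(k_j*\varrho)(z)=(L-p|z|)_++O(1),\qquad j=1,2.\tag{15}$$

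Consecutive nodes enclose unit $\varrho$-mass. For $j\ne i$, bound $k_2(z_i-z_j)$ by the integral of $k_2(z_i-\cdot)\varrho$ over the gap adjacent to $z_j$ on the side of $z_i$. These gaps are disjoint, so

$$\sum_{j\ne i}k_2(z_i-z_j)\le(k_2*\varrho)(z_i).$$

Together with (15), this proves (12).

For (11), let $\bar k=\min(k_1,\log L)$. Since $k_1(z)\le\log(1+4/|z|)$, one has $\int(k_1-\bar k)=O(1/L)$, and hence $\bar k*\varrho=k_1*\varrho+O(1)$. The counting function of the nodes differs from $\int_{-\infty}^z\varrho$ by at most one, and $\bar k$ has total variation $2\log L$. Integration by parts yields

$$\sum_jk_1(z-z_j)\ge(\bar k*\varrho)(z)-2\log L\ge L-p|z|-2\log L-O(1),$$

which is (11). ∎
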